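# A short proof of the Knothe–Rosenblatt limit of soft-constrained optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knothe–Rosenblatt (KR) map carries one probability measure to another by matching conditional quantiles, one coordinate at a time. Baptista, Hoffmann, Nguyen and Zhang obtained it as a limit of optimal maps for a weighted quadratic cost, with the target constraint replaced by a Kullback–Leibler penalty. We give a short proof of their result under the same assumptions. The main step compares an optimal plan with a copy of itself in which the last coordinates have been resampled. This gives one inequality per coordinate, and these inequalities pass to the limit and determine the KR plan. The argument assumes neither the known limit theorem for fixed marginals nor the stability of KR maps. It also shows that the cost and penalty parameters may tend to their limits along any path.

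## 1. Introduction

There are two classical ways to move a probability measure $\mu$ on $\mathbb R^d$ onto another one, $\nu$. Optimal transport minimizes an average cost. The Knothe–Rosenblatt (KR) rearrangement [Kno57, Ros52] matches the coordinates monotonically, one after another, and produces a triangular map $T_{\rm KR}$. The two constructions are linked by the costs
$$
c_\epsilon(x,y)=\sum_{i=1}^d\epsilon^{i-1}(x_i-y_i)^2 .
$$
Carlier, Galichon and Santambrogio [CGS10] showed that the $c_\epsilon$-optimal maps $T_\epsilon$ tend to $T_{\rm KR}$ as $\epsilon\to0$.

In computations the constraint $T_\sharp\mu=\nu$ is often replaced by a penalty. Baptista, Hoffmann, Nguyen and Zhang [BHNZ25] therefore studied
$$
T_{\epsilon,\lambda}=\operatorname*{arg\,min}_T\Big\{\lambda\,\mathcal D_{\rm KL}(T_\sharp\mu\,\|\,\nu)+\int c_\epsilon(x,T(x))\,d\mu\Big\}. \tag{1}
$$
Their main result [BHNZ25, Theorems 3.6–3.8] states that, for compactly supported measures with densities, all four limits in the following diagram hold. Here $T_{{\rm KR},\lambda}$ is the KR map from $\mu$ to an intermediate measure $\nu_\lambda$.
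$$
\begin{array}{ccc}
T_{\epsilon,\lambda}&\xrightarrow{\ \lambda\to\infty\ }&T_\epsilon\\[2pt]
{\scriptstyle\epsilon\to0}\big\downarrow\ \ \ &&\ \ \ \big\downarrow{\scriptstyle\epsilon\to0}\\[2pt]
T_{{\rm KR},\lambda}&\xrightarrow{\ \lambda\to\infty\ }&T_{\rm KR}
\end{array}
$$

The result rests on a version of the theorem of [CGS10] in which both marginals vary with $\epsilon$ [BHNZ25, Theorem 3.4]. Its proof adapts that of [San15, Theorem 2.23]. After treating two coordinates separately, it solves an auxiliary transport problem at each step of an induction, attaches conditional KR plans to the solution, and finds the limit of the resulting competitor. This uses stability theorems for optimal plans, for KR plans and for conditional distributions. The penalty is then handled through an Euler–Lagrange equation.

We prove the diagram and the theorem for varying marginals without these tools. The simplification is that *the optimal plan can supply the first coordinates of its own competitor*. Keep its first $k-1$ coordinates and resample the others by conditional quantiles. The first $k-1$ terms of the cost cancel exactly. What remains says that the cost paid in coordinate $k$ exceeds the average cost of matching the $k$-th conditional laws by at most $O(\epsilon)$. Only this scalar inequality has to pass to the limit, so the competitor never needs to converge. For the penalty, it is enough to compare two minimizers with their midpoint.

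Several ingredients come from earlier work.

- The conditioning argument that identifies the limit (Lemma A.3) is that of [CGS10]. See also [Pey25, Proposition 2.52] for a recent account of the case of fixed marginals.
- Completing a partial coupling by conditional KR plans is the device of [San15, BHNZ25]. We change the partial coupling to which it is applied.
- The quantile description of KR plans, and the expression of their cost through conditional Wasserstein distances, appear in [BPP23].
- The bound (9) on conditional laws is standard; compare [EP24]. The midpoint identity in Proposition B.1 is Csiszár's [Csi75].

Continuity of KR maps under convergence in total variation was proved in [BKM05, Ale06]. We do not use it. For compactly supported densities it is the case $\epsilon_n=0$ of Theorem 3.3.

### 1.1. Organization

Section 2 fixes the setting and states the classical facts we use. Section 3 contains the results and derives the diagram. Section 4 comments on their scope. The theorem for varying marginals is proved in Appendix A, and two supporting results are proved in Appendix B.

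## 2. Background, Assumptions and Notation

### 2.1. Optimal transport

Let $\Pi(\mu,\nu)$ be the set of couplings, or plans, with marginals $\mu$ and $\nu$. A plan is *$c$-optimal* if it minimizes $\int c\,d\gamma$ over this set. It is *induced* by $T$ if it equals $(\mathrm{id},T)_\sharp\mu$. We need two facts about optimal plans. The first is Brenier's theorem, after a rescaling of the coordinates.

**Theorem 2.1** ([Bre91]). *Let $\epsilon>0$, and let $\mu,\nu$ have compact support, with $\mu$ absolutely continuous. Then $\Pi(\mu,\nu)$ contains exactly one $c_\epsilon$-optimal plan, and it is induced by a map.*

For a probability measure $p$ on $[0,1]$, let $F_p(s)=p([0,s])$ and $Q_p(u)=\min\{s\in[0,1]:F_p(s)\ge u\}$. If $U$ is uniform on $[0,1]$, then $Q_p(U)$ has law $p$. If $p$ has no atoms, then $F_p(Q_p(u))=u$.

**Theorem 2.2** ([San15, Theorem 2.9]). *For probability measures $p,q$ on $[0,1]$, the law of $(Q_p(U),Q_q(U))$ is the only optimal plan in $\Pi(p,q)$ for the cost $(s-t)^2$. The optimal value is*
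$$
W(p,q):=\int_0^1(Q_p-Q_q)^2\,du .
$$

### 2.2. Assumptions and triangular maps

We work under the hypothesis of [BHNZ25, Theorems 3.6–3.8].

**Assumption A.** *The probability measures $\mu$ and $\nu$ are compactly supported and have Lebesgue densities.*

A common change of variables $x\mapsto(x-a)/L$, with $L>0$, respects optimal plans, KR maps and divergences, and only replaces $\lambda$ by $\lambda/L^2$. We may therefore assume that $\mu$ and $\nu$ belong to the set $\mathcal A$ of absolutely continuous probability measures on $\Lambda=[0,1]^d$. All explicit constants refer to this normalization.

Let $\mu\in\mathcal A$ have a Borel density $f$. Put $f_k(x_{\le k})=\int f\,dx_{>k}$, so that $f_0=1$. The conditional law of $x_k$ given $x_{<k}$ is
$$
\mu^k_x(ds)=\frac{f_k(x_{<k},s)}{f_{k-1}(x_{<k})}\,ds .
$$
Where the denominator is $0$ or $\infty$, we take $\mu^k_x$ to be uniform on $[0,1]$. Thus $\mu_x^k$ depends only on $x_{<k}$ and never has atoms. Its distribution and quantile functions are jointly Borel in $x$ and their argument.

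The KR map $T=T_{\rm KR}$ from $\mu$ to $\nu$ is defined recursively by
$$
T_k(x)=Q_{\nu^k_{T(x)}}\big(F_{\mu^k_x}(x_k)\big),\qquad k=1,\dots,d. \tag{2}
$$
The right side involves only $T_1,\dots,T_{k-1}$, and $T_k$ depends only on $x_{\le k}$. The *KR plan* is the plan induced by $T_{\rm KR}$.

### 2.3. Notation

For $\mu,\nu\in\mathcal A$ we write
$$
\Gamma_\epsilon(\mu,\nu)=\begin{cases}\text{the $c_\epsilon$-optimal plan from $\mu$ to $\nu$},&\epsilon>0,\\ \text{the KR plan from $\mu$ to $\nu$},&\epsilon=0.\end{cases}
$$
We set $c_0(x,y)=(x_1-y_1)^2$ and $\omega(\epsilon)=\sum_{j=1}^{d-1}\epsilon^j$. The marginals of a plan $\gamma$ are $\gamma_X$ and $\gamma_Y$. Narrow convergence is denoted by $\rightharpoonup$. The probability measures on $\Lambda\times\Lambda$ form a compact metrizable space for this convergence.

The $L^1$ distance between the densities of $\alpha$ and $\beta$ is denoted by $\|\alpha-\beta\|$. The divergence $\mathcal D_{\rm KL}(\alpha\|\beta)$ equals $\int\log\frac{d\alpha}{d\beta}\,d\alpha$ if $\alpha\ll\beta$, and $+\infty$ otherwise. It is convex and narrowly lower semicontinuous in $\alpha$ [DE97, Lemma 1.4.3]. It satisfies Pinsker's inequality [Tsy09, Lemma 2.5]:
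$$
\|\alpha-\beta\|^2\le2\,\mathcal D_{\rm KL}(\alpha\|\beta). \tag{3}
$$

## 3. Knothe–Rosenblatt Limits under Soft Constraints

We first state the problem, then let $\epsilon\to0$ with $\lambda$ fixed, and finally let $\lambda\to\infty$.

### 3.1. The main results

**Definition 3.1** (Soft-constrained problem). For $\epsilon\ge0$ and $\lambda>0$, minimize
$$
J_{\epsilon,\lambda}(\gamma)=\lambda\,\mathcal D_{\rm KL}(\gamma_Y\|\nu)+\int c_\epsilon\,d\gamma\qquad\text{over plans with }\gamma_X=\mu .
$$

Proposition B.1 shows that minimizers exist and all have the same second marginal $\nu_{\epsilon,\lambda}\in\mathcal A$. For $\epsilon>0$ it also shows that the only minimizer is
$$
\gamma_{\epsilon,\lambda}=\Gamma_\epsilon(\mu,\nu_{\epsilon,\lambda}).
$$
The map that induces this plan is therefore the solution $T_{\epsilon,\lambda}$ of (1).

**Definition 3.2** (Limit plans). Put $\nu_\lambda=\nu_{0,\lambda}$ and
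$$
\gamma_{{\rm KR},\lambda}=\Gamma_0(\mu,\nu_\lambda),\qquad\gamma_\epsilon=\Gamma_\epsilon(\mu,\nu),\qquad\gamma_{\rm KR}=\Gamma_0(\mu,\nu).
$$

We prove three statements.

1. Theorem 3.4 gives the left arrow of the diagram, which is [BHNZ25, Theorem 3.6].
2. Theorem 3.6 gives the bottom arrow, which is [BHNZ25, Theorem 3.7], together with the joint limit.
3. Theorem 3.7 gives the top and right arrows, which are [BHNZ25, Theorem 3.8].

All the plans in these statements have first marginal $\mu$ and are induced by maps. By Lemma B.2, each narrow limit is therefore also a limit of maps in $L^2(\mu)$.

### 3.2. Convergence at a fixed penalty

**Theorem 3.3** (Varying marginals). *Let $\mu_n,\nu_n,\mu,\nu\in\mathcal A$ satisfy $\|\mu_n-\mu\|+\|\nu_n-\nu\|\to0$, and let $\epsilon_n\ge0$ tend to $0$. Then*
$$
\Gamma_{\epsilon_n}(\mu_n,\nu_n)\rightharpoonup\Gamma_0(\mu,\nu).
$$
*If $\mu_n=\mu$ for all $n$, the corresponding maps converge to $T_{\rm KR}$ in $L^2(\mu)$.*

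By Scheffé's lemma, probability densities that converge almost everywhere to a probability density also converge in $L^1$. Hence this theorem contains [BHNZ25, Theorem 3.4].

*Outline of the proof.* For a plan $\gamma$ with marginals $\mu,\nu\in\mathcal A$, define its (signed) excess in coordinate $k$ by
$$
\Delta_k(\gamma)=\int\Big[(x_k-y_k)^2-W(\mu^k_x,\nu^k_y)\Big]\,d\gamma(x,y). \tag{4}
$$
The plan $\Gamma_\epsilon$ has $\Delta_k\le\omega(\epsilon)$ for every $k$. Each $\Delta_k$ passes to narrow limits when the marginals converge in $L^1$. The only plan with $\Delta_k\le0$ for every $k$ is the KR plan. Appendix A proves these three assertions and deduces the theorem.

**Theorem 3.4** (The KR map to the intermediate target). *Under Assumption A, for every $\lambda>0$,*
$$
\|\nu_{\epsilon,\lambda}-\nu_\lambda\|^2\le\frac{2\omega(\epsilon)}\lambda,\qquad\text{and}\qquad\gamma_{\epsilon,\lambda}\rightharpoonup\gamma_{{\rm KR},\lambda}\quad\text{as }\epsilon\to0 .
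$$

*Proof.* The bound is Proposition B.1 with $\epsilon'=0$. Given any sequence $\epsilon_n\to0$, it allows us to apply Theorem 3.3 with source $\mu$ and targets $\nu_{\epsilon_n,\lambda}\to\nu_\lambda$. ∎

**Remark 3.5.** The proof of [BHNZ25, Theorem 3.6] passes through the formula
$$
\frac{d\nu_{\epsilon,\lambda}}{d\nu}(y)=\frac{e^{-c_\epsilon(x,y)/\lambda}}{\int e^{-c_\epsilon(x,z)/\lambda}\,d\nu(z)}\qquad\text{for $\gamma_{\epsilon,\lambda}$-a.e. }(x,y).
$$
This formula is not part of the theorem, and it does not hold in general. If $\mu=\nu$, the minimizer is the identity coupling, so the left side equals $1$ while the right side exceeds $1$. The argument above needs no formula for the density.

### 3.3. Convergence as the constraint becomes hard

Let $\epsilon\ge0$, let $\gamma$ minimize $J_{\epsilon,\lambda}$, and let $\eta\in\Pi(\mu,\nu)$. Since $\eta$ pays no penalty,
$$
\lambda\,\mathcal D_{\rm KL}(\nu_{\epsilon,\lambda}\|\nu)+\int c_\epsilon\,d\gamma\le\int c_\epsilon\,d\eta\le1+\omega(\epsilon). \tag{5}
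$$
By Pinsker's inequality,
$$
\|\nu_{\epsilon,\lambda}-\nu\|^2\le\frac{2(1+\omega(\epsilon))}\lambda. \tag{6}
$$

**Theorem 3.6.** *Under Assumption A, $\|\nu_\lambda-\nu\|^2\le2/\lambda$, and $\gamma_{{\rm KR},\lambda}\rightharpoonup\gamma_{\rm KR}$ as $\lambda\to\infty$. Moreover, $\gamma_{\epsilon_n,\lambda_n}\rightharpoonup\gamma_{\rm KR}$ for all positive sequences $\epsilon_n\to0$ and $\lambda_n\to\infty$.*

*Proof.* The bound is (6) with $\epsilon=0$. Let $\epsilon_n\ge0$ tend to $0$ and let $\lambda_n\to\infty$. By (6) and Theorem 3.3, $\Gamma_{\epsilon_n}(\mu,\nu_{\epsilon_n,\lambda_n})\rightharpoonup\gamma_{\rm KR}$. The choice $\epsilon_n=0$ gives the first limit, and the choice $\epsilon_n>0$ gives the second. ∎

It remains to take the limits in the opposite order.

**Theorem 3.7.** *Under Assumption A, for each $\epsilon>0$ we have $\gamma_{\epsilon,\lambda}\rightharpoonup\gamma_\epsilon$ as $\lambda\to\infty$. Moreover, $\gamma_\epsilon\rightharpoonup\gamma_{\rm KR}$ as $\epsilon\to0$.*

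*Proof.* By (6), every limit point of $\gamma_{\epsilon,\lambda}$ as $\lambda\to\infty$ lies in $\Pi(\mu,\nu)$. By (5) it is $c_\epsilon$-optimal, so it equals $\gamma_\epsilon$. Compactness gives the first limit. The second is Theorem 3.3 with constant marginals. ∎

## 4. Discussion

The proof separates the roles of the two parameters. The weights force the triangular structure through the single comparison in Lemma A.1. The penalty only selects the target, which it controls in total variation. Since the bound in Lemma A.1 does not depend on the marginals, no relation between $\epsilon$ and $\lambda$ is needed.

We obtain rates for the targets but not for the maps, because the limit plan is identified by compactness. The separate theorem on velocity fields in [BHNZ25, Section 4], and the extensions to unbounded supports and other divergences suggested in remarks there, are not treated here.

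## Appendix A. Proof of Theorem 3.3

The excess (4) of a plan is always computed from that plan's own marginals.

**Lemma A.1** (Resampling). *For all $\mu,\nu\in\mathcal A$, $\epsilon\ge0$ and $1\le k\le d$, we have $\Delta_k(\Gamma_\epsilon(\mu,\nu))\le\omega(\epsilon)$.*

*Proof.* Let $(X,Y)$ have law $\gamma\in\Pi(\mu,\nu)$. Let $U_k,\dots,U_d$ be uniform on $[0,1]$, independent of each other and of $(X,Y)$. Keep $X'_{<k}=X_{<k}$ and $Y'_{<k}=Y_{<k}$, and define successively
$$
X'_i=Q_{\mu^i_{X'}}(U_i),\qquad Y'_i=Q_{\nu^i_{Y'}}(U_i),\qquad i=k,\dots,d .
$$
Given $(X'_{<i},Y'_{<i})$, the pair $(X'_i,Y'_i)$ is the quantile coupling of $\mu^i_{X'}$ and $\nu^i_{Y'}$. Hence $X'$ has law $\mu$, $Y'$ has law $\nu$, and
$$
\mathbb E(X'_i-Y'_i)^2=\mathbb E\,W(\mu^i_{X'},\nu^i_{Y'}),\qquad i\ge k. \tag{7}
$$

Suppose $\epsilon>0$, and take $\gamma=\Gamma_\epsilon(\mu,\nu)$. The first $k-1$ coordinates are unchanged. They therefore contribute the same cost to both pairs, and for $i=k$ the right side of (7) equals $\mathbb E\,W(\mu^k_X,\nu^k_Y)$. Optimality of $\gamma$ gives
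$$
0\le\epsilon^{1-k}\,\mathbb E\big[c_\epsilon(X',Y')-c_\epsilon(X,Y)\big]\le-\Delta_k(\gamma)+\sum_{i>k}\epsilon^{i-k}\le-\Delta_k(\gamma)+\omega(\epsilon).
$$

For $\epsilon=0$, run the construction from the first coordinate. Then $U_i=F_{\mu^i_{X'}}(X'_i)$ for all $i$, so $Y'=T_{\rm KR}(X')$ by (2). Thus $(X',Y')$ has law $\Gamma_0(\mu,\nu)$, and (7) says that all its excesses vanish. ∎

**Lemma A.2** (Passing to the limit). *Let $\gamma_n\in\Pi(\mu_n,\nu_n)$ converge narrowly to $\gamma\in\Pi(\mu,\nu)$. Suppose that all marginals lie in $\mathcal A$ and that $\|\mu_n-\mu\|+\|\nu_n-\nu\|\to0$. Then $\Delta_k(\gamma_n)\to\Delta_k(\gamma)$ for every $k$.*

*Proof.* We use two elementary bounds. First, computing the area between two graphs in both ways gives
$$
\int_0^1|Q_p-Q_{p'}|\,du=\int_0^1|F_p-F_{p'}|\,ds\le\tfrac12\|p-p'\| .
$$
Since $t\mapsto t^2$ is $2$-Lipschitz on $[-1,1]$, it follows that
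$$
|W(p,q)-W(p',q')|\le\|p-p'\|+\|q-q'\|. \tag{8}
$$
Second, let $\mu,\alpha\in\mathcal A$ have densities $f,a$. Identifying conditional laws with their densities, we have almost everywhere
$$
f_{k-1}\,(\mu_x^k-\alpha_x^k)=(f_k-a_k)+(a_{k-1}-f_{k-1})\,\alpha_x^k .
$$
Taking absolute values and integrating in $x_{\le k}$ gives
$$
\int\|\mu^k_x-\alpha^k_x\|\,d\mu(x)\le2\|\mu-\alpha\|. \tag{9}
$$

Now choose $\alpha,\beta\in\mathcal A$ with continuous, strictly positive densities on $\Lambda$. Their conditional densities are uniformly continuous, so by (8) the function
$$
h(x,y)=(x_k-y_k)^2-W(\alpha^k_x,\beta^k_y)
$$
is continuous. By (8) and (9),
$$
\Big|\Delta_k(\gamma_n)-\int h\,d\gamma_n\Big|\le2\|\mu_n-\alpha\|+2\|\nu_n-\beta\|,
$$
and the same bound holds for $\gamma,\mu,\nu$. Since $\int h\,d\gamma_n\to\int h\,d\gamma$,
$$
\limsup_n|\Delta_k(\gamma_n)-\Delta_k(\gamma)|\le4\|\mu-\alpha\|+4\|\nu-\beta\| .
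$$
The right side can be made arbitrarily small, because continuous positive densities are $L^1$-dense in $\mathcal A$. ∎

**Lemma A.3** (Identifying the limit). *Let $\mu,\nu\in\mathcal A$ and $\gamma\in\Pi(\mu,\nu)$. If $\Delta_k(\gamma)\le0$ for every $k$, then $\gamma=\Gamma_0(\mu,\nu)$.*

*Proof.* Let $(X,Y)$ have law $\gamma$. Let $T$ be the KR map from $\mu$ to $\nu$, and $S$ the KR map from $\nu$ to $\mu$. We show by induction on $k$ that $Y_k=T_k(X)$ and $X_k=S_k(Y)$ almost surely.

Assume this for all indices below $k$; for $k=1$ nothing is assumed. Then $X_{<k}$ and $Y_{<k}$ are almost surely Borel functions of each other. Up to null sets, they therefore generate the same $\sigma$-algebra $\mathcal F$. It follows that the conditional law of $(X_k,Y_k)$ given $\mathcal F$ is a coupling of $p=\mu^k_X$ and $q=\nu^k_Y$. By Theorem 2.2,
$$
\mathbb E\big[(X_k-Y_k)^2\mid\mathcal F\big]-W(p,q)\ge0 .
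$$
The left side has expectation $\Delta_k(\gamma)\le0$, so it vanishes almost surely. By the uniqueness in Theorem 2.2, the conditional law is the quantile coupling. Since $p$ and $q$ have no atoms,
$$
Y_k=Q_q(F_p(X_k)),\qquad X_k=Q_p(F_q(Y_k))\qquad\text{almost surely}.
$$
The induction hypothesis gives $q=\nu^k_{T(X)}$ and $p=\mu^k_{S(Y)}$. By (2), these identities read $Y_k=T_k(X)$ and $X_k=S_k(Y)$. ∎

*Proof of Theorem 3.3.* Let $\gamma$ be a narrow limit point of $\Gamma_{\epsilon_n}(\mu_n,\nu_n)$. Its marginals are $\mu$ and $\nu$. Lemmas A.1 and A.2 give $\Delta_k(\gamma)\le0$ for all $k$, so $\gamma=\Gamma_0(\mu,\nu)$ by Lemma A.3. By compactness, the whole sequence converges. The statement about maps follows from Lemma B.2. ∎

## Appendix B. Auxiliary results for Section 3

**Proposition B.1** (The selected target). *Let $\mu,\nu\in\mathcal A$ and $\lambda>0$. For every $\epsilon\ge0$, the problem in Definition 3.1 has a minimizer, and all minimizers have the same second marginal $\nu_{\epsilon,\lambda}\in\mathcal A$. For $0\le\epsilon'\le\epsilon$,*
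$$
\|\nu_{\epsilon,\lambda}-\nu_{\epsilon',\lambda}\|^2\le\frac2\lambda\big(\omega(\epsilon)-\omega(\epsilon')\big).
$$
*For $\epsilon>0$, the only minimizer is $\Gamma_\epsilon(\mu,\nu_{\epsilon,\lambda})$.*

*Proof.* The value at $\mu\otimes\nu$ is finite. Any admissible plan of finite value has $\gamma_Y\ll\nu$, so it lives on $\Lambda\times\Lambda$ and $\gamma_Y\in\mathcal A$. A minimizer exists by compactness and lower semicontinuity.

Let $\gamma$ and $\gamma'$ minimize $J_{\epsilon,\lambda}$ and $J_{\epsilon',\lambda}$. Call their second marginals $\rho$ and $\rho'$, and put $m=(\rho+\rho')/2$. Compare each minimizer with $(\gamma+\gamma')/2$ and add the two inequalities. Since $0\le c_\epsilon-c_{\epsilon'}\le\omega(\epsilon)-\omega(\epsilon')$, we obtain
$$
\lambda\big[\mathcal D_{\rm KL}(\rho\|\nu)+\mathcal D_{\rm KL}(\rho'\|\nu)-2\mathcal D_{\rm KL}(m\|\nu)\big]\le\frac12\int(c_\epsilon-c_{\epsilon'})\,d(\gamma'-\gamma)\le\frac{\omega(\epsilon)-\omega(\epsilon')}2 .
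$$
All three divergences are finite. Combining the logarithms shows that the bracket equals $\mathcal D_{\rm KL}(\rho\|m)+\mathcal D_{\rm KL}(\rho'\|m)$. By (3), this is at least
$$
\tfrac12\|\rho-m\|^2+\tfrac12\|\rho'-m\|^2=\tfrac14\|\rho-\rho'\|^2 .
$$
The case $\epsilon'=\epsilon$ shows that the second marginal is unique, and the general case gives the stated bound.

Finally, the penalty is constant on $\Pi(\mu,\nu_{\epsilon,\lambda})$, so every minimizer is $c_\epsilon$-optimal in this set. For $\epsilon>0$, Theorem 2.1 identifies it as $\Gamma_\epsilon(\mu,\nu_{\epsilon,\lambda})$. ∎

The last lemma is standard.

**Lemma B.2** (From plans to maps). *Let $T_n,T:\Lambda\to\Lambda$ be Borel maps with $(\mathrm{id},T_n)_\sharp\mu\rightharpoonup(\mathrm{id},T)_\sharp\mu$. Then $T_n\to T$ in $L^2(\mu)$.*

*Proof.* Let $R:\Lambda\to\mathbb R^d$ be continuous. Testing against $|y-R(x)|^2$ gives $\|T_n-R\|_{L^2(\mu)}\to\|T-R\|_{L^2(\mu)}$. Hence
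$$
\limsup_n\|T_n-T\|_{L^2(\mu)}\le2\|T-R\|_{L^2(\mu)} .
$$
Continuous maps are dense in $L^2(\mu)$, so the right side can be made arbitrarily small. ∎
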